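# A short proof of the replicator limit for EXP3 liquidity providers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liquidity providers in over-the-counter markets can learn what spread to quote with the EXP3 bandit algorithm. The main theorem of Cartea, Chang, Mroczka, and Oomen (2022) states that, for a small learning rate, their policies form a pseudo-trajectory of the replicator dynamics with probability one. This paper gives a short proof from one inequality, the strong law of large numbers, and the Arzelà–Ascoli theorem. It uses no series expansions, martingale estimates, or stochastic approximation theorems. The result covers any finite number of providers and spreads under i.i.d. market conditions, with a moment condition that the original Gaussian model satisfies. When all learning rates share the same random draws, the tracking error on bounded intervals of rescaled time vanishes almost surely as the learning rate tends to zero, uniformly over initial policies.

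## 1 Introduction

A liquidity provider (LP) in an over-the-counter (OTC) market sees the outcome of its own quotes and little else, which makes bandit algorithms natural tools for setting spreads. Cartea, Chang, Mroczka, and Oomen (2022), henceforth CCMO, ask what happens when competing LPs all use them. Their analysis of the EXP3 algorithm rests on their Theorem 3, by which the LPs' policies follow the replicator dynamics when the learning rate $\gamma$ is small. This paper gives a simpler proof of that theorem.

The difficulty is that EXP3 divides each reward by the probability of the selected arm. This probability can be of order $\gamma$, so the exponent in the weight update need not be small. CCMO expand the update in geometric and exponential series, separately for selected and unselected arms. They then average in three stages, examine the remainders in the interior and at the exploration floor, and appeal to Proposition 4.1 of Benaïm (1999).

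Our argument has two parts. First, an exact formula shows that one EXP3 step differs from a linear learning rule by an amount controlled by a single number $\eta\le 1$, whose mean is exactly $\gamma$. This handles all arms and all policies at once. Second, near any given policy, the steps equal i.i.d. vectors up to errors dominated by i.i.d. variables of small mean. The ordinary strong law then forces every limiting path to solve the replicator equation. Both parts are proved in full in Appendix A.

Besides CCMO and the companion paper of Cartea, Chang, and Penalva (2022), the closest work is Tekin and Liu (2011). They obtain the replicator field from the exact EXP3 update by differentiating in $\gamma$, with bounded rewards. The linear rule is due to Cross (1973), and its replicator limit to Börgers and Sarin (1997). General results for constant step sizes, such as Benaïm and Weibull (2003) and Roth and Sandholm (2013), use martingale estimates to give tracking with high probability once the drift and noise have been controlled. Héliou, Cohen, and Mertikopoulos (2017) study exponential weights with bandit feedback and decreasing step sizes.

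The tools we use are classical. Identifying subsequential limits with solutions of a differential equation is the method of Kushner and Clark (1978). Related averaging results appear in Geman (1979) and Bucklew, Kurtz, and Sethares (1993). Applying the strong law to local envelopes goes back to Wald (1949). The identity $\mathbb E\eta=\gamma$ is the usual importance-weighting cancellation in the analysis of EXP3 (Auer, Cesa-Bianchi, Freund, and Schapire, 2002). Our contribution is the one-step bound and the explicit envelope that make these elementary tools sufficient.

Sections 2 and 3 describe the market and the algorithm. Section 4 states the theorem, Section 5 discusses long horizons, and Section 6 concludes.

## 2 The market model

There are $N$ LPs, each choosing among $K$ spreads, or arms, $s(1),\dots,s(K)\ge0$. In period $t$, LP-$i$ centres its quotes on the true price plus a Gaussian error $m^{(i)}_t$. A trader with random demand deals at the best quote if it beats a noisy reservation price. Let $D^{(i)}_t$ be $1$ if the trader buys from LP-$i$, $-1$ if the trader sells to LP-$i$, and $0$ otherwise. When the arms selected are $\mathbf k=(k_1,\dots,k_N)$, LP-$i$ earns

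$$\pi_i(\mathbf k,\zeta_t)=\tfrac12 s(k_i)\,|D^{(i)}_t|+m^{(i)}_tD^{(i)}_t ,$$

where $\zeta_t$ collects the demand and all pricing errors of period $t$.

We use only the following properties of the model:

$$\text{the }\zeta_t\text{ are i.i.d.},\qquad |\pi_i(\mathbf k,\zeta)|\le R(\zeta)\ \text{ for all } i,\mathbf k,\qquad \mathbb E B<\infty,\ \text{ where } B=R(1+Re^R). \tag{1}$$

They hold with $R=\frac12\max_k s(k)+\max_i|m^{(i)}|$, which has Gaussian tails.

Let $S$ be the set of policy profiles $p=(p_1,\dots,p_N)$, where each $p_i$ is a probability vector on the $K$ arms. The expected reward of LP-$i$ from arm $k$ is

$$\bar{\mathbb V}_i(k,p)=\sum_{\mathbf k:\,k_i=k}\mathbb E[\pi_i(\mathbf k,\zeta)]\prod_{j\ne i}p_j(k_j).$$

Throughout, $\|\cdot\|$ is the maximum norm and $e_k$ is the $k$th unit vector of $\mathbb R^K$.

## 3 Quoting with EXP3

Each LP runs the algorithm below. The variables $U_{i,t}$ are uniform on $(0,1)$ and independent of each other and of the market. The *cut points* of a probability vector are its $K+1$ partial sums $0=c(0)\le\dots\le c(K)=1$.

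> **Algorithm 1: EXP3 for LP-$i$**
>
> **Parameter:** $\gamma\in(0,1)$. **Initialise:** any positive weights $w_i(1),\dots,w_i(K)$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Set $x_{i,t}=w_i/\sum_k w_i(k)$ and $\mathcal P_{i,t}(k)=(1-\gamma)x_{i,t}(k)+\gamma/K$.
> 2. Select the arm $k_i$ with $c(k_i-1)<U_{i,t}\le c(k_i)$, using the cut points of $\mathcal P_{i,t}$.
> 3. Observe the reward $\pi_i$ and multiply $w_i(k_i)$ by $\exp\big(\gamma\pi_i/(K\mathcal P_{i,t}(k_i))\big)$.

An almost sure statement about $\gamma\to0$ needs all learning rates on one probability space. We drive them all, from every initial policy, by the same i.i.d. sequence $\xi_t=(\zeta_t,U_{1,t},\dots,U_{N,t})$. Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$.

The policies lie in $S_\gamma=\{p\in S: p_i(k)>\gamma/K\text{ for all }i,k\}$. Since $\mathcal P_t$ determines the normalised weights, the algorithm defines a function $G$ by

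$$\mathcal P_{t+1}=\mathcal P_t+\gamma\,G(\gamma,\mathcal P_t,\xi_t).$$

Let $\hat{\mathcal P}^\gamma_\tau$, $\tau\ge0$, be the piecewise affine path that equals $\mathcal P_t$ at $\tau=\gamma t$.

## 4 Convergence to the replicator dynamics

Given $p\in S$ and $\xi$, let $k_i$ be the arm that LP-$i$ selects and $\pi_i$ its reward. We compare $G$ with Cross's linear rule

$$H_i(p,\xi)=\frac{\pi_i}{K}\,(e_{k_i}-p_i).$$

By independence, $\mathbb E[\pi_i\mathbf 1_{k_i=k}]=p_i(k)\bar{\mathbb V}_i(k,p)$. Hence $F(p)=\mathbb E H(p,\xi)$ is the replicator field of CCMO's Eq. (31):

$$F_i(p)(k)=\frac{p_i(k)}{K}\Big[\bar{\mathbb V}_i(k,p)-\sum_\ell p_i(\ell)\bar{\mathbb V}_i(\ell,p)\Big]. \tag{2}$$

**Lemma 1 (One step)** *Assume (1). For $p\in S_\gamma$, put $\eta_i=\gamma/(Kp_i(k_i))$. Then $\eta_i\le1$, $\mathbb E\eta_i=\gamma$, and*

$$\|G_i(\gamma,p,\xi)-H_i(p,\xi)\|\le B\,(\gamma+\eta_i).$$

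**Proof** See Appendix A.

The number $\eta_i$ is the share of the selected arm's probability that comes from forced exploration. The linear rule is inaccurate when this share is large, but such arms are rarely selected.

**Theorem 1 (Replicator limit; Theorem 3 of CCMO)** *Assume (1), and let all $N$ LPs use Algorithm 1 with learning rate $\gamma$.*

*(i) The field $F$ is continuous and generates a global flow $\Phi$ on $S$. It describes the expected increment of the policies: for all $\gamma$ and $t$,*

$$\big\|\mathbb E[\mathcal P_{t+1}-\mathcal P_t\mid\mathcal F_t]-\gamma F(\mathcal P_t)\big\|\le2\gamma^2\,\mathbb EB .$$

*(ii) With probability one, $\hat{\mathcal P}^\gamma$ is a pseudo-trajectory of $\Phi$ as $\gamma\to0$. Precisely, let*

$$d^\gamma_T(\tau)=\sup_{0\le h\le T}\big\|\hat{\mathcal P}^\gamma_{\tau+h}-\Phi_h(\hat{\mathcal P}^\gamma_\tau)\big\| .$$

*For almost every sequence $(\xi_t)$ and every $T>0$,*

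$$\lim_{\gamma\to0}\ \sup_{\mathcal P_0\in S_\gamma}\ \sup_{0\le\tau\le T}d^\gamma_T(\tau)=0. \tag{3}$$

**Proof** See Appendix A.

CCMO state the theorem for sufficiently small $\gamma$ without defining a pseudo-trajectory. Their proof, through its condition (C1), takes $\gamma\to0$ for each realisation of the rewards. We therefore read their conclusion as $d^\gamma_T(\tau)\to0$ almost surely for each $\tau$ and $T$. Eq. (3) gives this with a single null set and uniformly over initial policies, including those arbitrarily close to the exploration floor.

## 5 Discussion

One can also ask what happens as time tends to infinity. Nothing in this section is needed for Theorem 1. We first hold a small learning rate fixed.

**Corollary 1 (Fixed learning rate)** *Assume (1) and let $\epsilon,T>0$. There is $\gamma_0>0$ such that, for each $\gamma<\gamma_0$ and each initial policy, $\Pr(d^\gamma_T(\tau)>\epsilon)\le\epsilon$ for every $\tau\ge0$. Moreover, with probability one, the set $\{\tau\ge0:d^\gamma_T(\tau)>\epsilon\}$ has upper density at most $\epsilon$.*

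**Proof** See Appendix B.

At a fixed learning rate one cannot require $d^\gamma_T(\tau)\to0$ as $\tau\to\infty$ for every $T$, which is the definition of an *asymptotic* pseudo-trajectory (Benaïm, 1999). To see this, let $K=2$ and suppose that LP-1's second arm is worse than its first by at least $\kappa>0$ in expectation, whatever its rivals do. Panel A of CCMO's Table 2 is an example. The flow shrinks $p_1(2)/p_1(1)$ at exponential rate at least $\kappa/2$. Started in $S_\gamma$, it therefore gives arm 2 probability at most $(2/\gamma)e^{-\kappa T/2}$ at time $T$. EXP3 keeps that probability above $\gamma/2$. So, for large $T$, we have $d^\gamma_T(\tau)\ge\gamma/4$ at every $\tau$.

The asymptotic property does hold when the learning rate decays polynomially, as it does in one of CCMO's experiments.

**Corollary 2 (Decaying learning rate)** *Assume (1) and that $B$ has moments of all orders, as in the Gaussian market model. Let the LPs use $\gamma_t=\gamma_0(t+1)^{-\alpha}$ in period $t$, where $0<\gamma_0<1$ and $0<\alpha\le1$. Let $\hat{\mathcal P}$ interpolate the policies at the times $\tau_t=\sum_{j<t}\gamma_j$. Then, with probability one, for every $T>0$,*

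$$\lim_{\tau\to\infty}\ \sup_{0\le h\le T}\|\hat{\mathcal P}_{\tau+h}-\Phi_h(\hat{\mathcal P}_\tau)\|=0 .$$

**Proof** See Appendix B.

## 6 Conclusion

The replicator limit of EXP3 follows from a one-step comparison with Cross's rule and the strong law for i.i.d. variables. The market enters only through (1), so the proof also applies when the LPs have different spread grids or different pricing errors. Whether the policies settle at a pure Nash equilibrium, the subject of CCMO's Proposition 1, is a separate question that depends on the payoffs and is not addressed here.

## A Proofs

**Proof of Lemma 1** Drop the index $i$, write $k$ for the selected arm, and let $x$ be the normalised weights. Since $p(k)>\gamma/K$, we have $\eta\le1$. Also $\mathbb E\eta=\sum_\ell p(\ell)\,\gamma/(Kp(\ell))=\gamma$.

The algorithm multiplies weight $k$ by $e^u$, where $u=\eta\pi$. The new normalised weights $x'$ therefore satisfy

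$$x'-x=\frac{x(k)(e^u-1)}{1+x(k)(e^u-1)}\,(e_k-x).$$

Using $\gamma G=(1-\gamma)(x'-x)$, $(1-\gamma)x(k)=(1-\eta)p(k)$, and $p(k)u=\gamma\pi/K$, we obtain

$$G=(1-\eta)\,\beta\,\frac{\pi}{K}\,(e_k-x),\qquad \beta=\frac{(e^u-1)/u}{1+x(k)(e^u-1)},$$

with $\beta=1$ if $u=0$. The numerator and denominator of $\beta$ both lie between $1$ and $e^u$, so $|\beta-1|\le e^{|u|}-1\le\eta Re^R$. Thus $|(1-\eta)\beta-1|\le\eta(1+Re^R)$. Since $\|e_k-x\|\le1$ and $\|x-p\|\le\gamma$,

$$\|G-H\|\le R\,\eta\,(1+Re^R)+R\gamma\le B(\gamma+\eta).\qquad\blacksquare$$

**Proof of Theorem 1(i)** The field (2) is polynomial, so solutions of $\dot p=F(p)$ exist locally, are unique, and depend continuously on their starting point. Along a solution, each of the quantities $p_i(k)$ and $1-\sum_kp_i(k)$ solves a scalar equation $\dot y=g(\tau)y$, so it keeps its sign or stays zero. The compact set $S$ is therefore invariant, and the flow on it is global. The bound on the expected increment follows by taking expectations in Lemma 1, because $\xi_t$ is independent of $\mathcal F_t$. $\blacksquare$

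**Proof of Theorem 1(ii)** Note that $\|H\|\le B$, so $\|G\|\le3B$ by Lemma 1.

*Step 1: a local envelope.* Fix $p\in S$ and $r\in(0,1)$. Let $A$ be the event that some $U_i$ lies within $Kr$ of a cut point of $p_i$. We claim that

$$\|G(\gamma,q,\xi)-H(p,\xi)\|\le Z_{p,r}(\xi):=4B\,(r+\mathbf 1_A)\quad\text{whenever }\gamma\le r^2,\ q\in S_\gamma,\ \|q-p\|\le r. \tag{4}$$

On $A$ this follows from the bounds just noted. The cut points of $q_i$ and $p_i$ differ by at most $(K-1)r$. So, off $A$, the two profiles select the same arms, and $q_i(k_i)>r$. At $q$ we then have $\eta_i\le r$, and Lemma 1 gives $\|G(\gamma,q,\xi)-H(q,\xi)\|\le2Br$. Since the arms agree, $\|H(q,\xi)-H(p,\xi)\|\le Br$. This proves (4).

As $A$ is independent of $B$ and $\Pr(A)\le2NK(K+1)r$, we have $\mathbb EZ_{p,r}\le Cr$ for a constant $C$ that does not depend on $p$ or $r$.

*Step 2: the strong law.* Let $f$ range over the countably many integrable functions $B$, $H(p,\cdot)$, and $Z_{p,r}$, with $p$ and $r$ rational. By the strong law of large numbers, outside one null set, $I_f(v)=\int_0^v(f(\xi_{\lfloor\sigma\rfloor})-\mathbb Ef)\,d\sigma$ is $o(v)$ as $v\to\infty$ for all these $f$. Hence

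$$\int_0^\tau f(\xi_{\lfloor\sigma/\gamma\rfloor})\,d\sigma=\tau\,\mathbb Ef+\gamma I_f(\tau/\gamma)\longrightarrow\tau\,\mathbb Ef\qquad\text{as }\gamma\to0, \tag{5}$$

uniformly for bounded $\tau$. Fix such an outcome. The rest of the proof is deterministic.

*Step 3: limits of paths.* Take any $\gamma_n\to0$ and any initial policies in $S_{\gamma_n}$, and let $X_n$ be the interpolated paths. With $t=\lfloor\sigma/\gamma_n\rfloor$,

$$X_n(b)-X_n(a)=\int_a^bG\big(\gamma_n,X_n(\gamma_nt),\xi_t\big)\,d\sigma . \tag{6}$$

By (5) with $f=B$, we have $\|X_n(b)-X_n(a)\|\le3|b-a|\,\mathbb EB+o(1)$, uniformly for bounded $a,b$. The continuous paths $X_n$ are thus equicontinuous on bounded intervals. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous path $X$ in $S$.

Fix $\tau\ge0$ and a rational $r\in(0,1)$, and choose a rational $p\in S$ with $\|X(\tau)-p\|<r$. On some neighbourhood of $\tau$, $\|X_n-p\|\le r$ for all large $n$ in the subsequence. Insert (4) into (6) and pass to the limit using (5). For all small $|h|$ with $\tau+h\ge0$, this gives

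$$\|X(\tau+h)-X(\tau)-hF(p)\|\le Cr|h| .$$

Divide by $|h|$, let $h\to0$, and then let $r\to0$. Since $F$ is continuous, $X$ is differentiable at $\tau$ and $\dot X(\tau)=F(X(\tau))$.

By uniqueness, $X(\tau+h)=\Phi_h(X(\tau))$ for all $\tau,h\ge0$. As $\Phi$ is uniformly continuous on $[0,T]\times S$, it follows that $\sup_{\tau\le T}d_T^{\gamma_n}(\tau)\to0$ along the subsequence, for every $T$. Every sequence of vanishing learning rates and initial policies has such a subsequence, which proves (3). $\blacksquare$

## B Proofs for Section 5

**Proof of Corollary 1** Let $J_t$ indicate that $d^\gamma_T(\tau)>\epsilon$ for some $\tau\in[\gamma t,\gamma(t+1)]$. By (3) and bounded convergence, $\mathbb EJ_0\to0$ along every sequence of vanishing learning rates and initial policies. So $\sup_{\mathcal P_0}\mathbb EJ_0\le\epsilon$ for all small $\gamma$. The Markov property gives $\mathbb E[J_t\mid\mathcal F_t]\le\epsilon$ for every $t$, which proves the first claim.

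The variable $J_t$ is $\mathcal F_{t+L}$-measurable for $L=\lceil T/\gamma\rceil+1$. Along each residue class modulo $L$, the variables $J_t-\mathbb E[J_t\mid\mathcal F_t]$ are therefore bounded martingale differences, and their averages tend to zero almost surely. Hence $\limsup_n n^{-1}\sum_{t<n}J_t\le\epsilon$, which proves the second claim. $\blacksquare$

**Proof of Corollary 2** We replace (5) by a standard moment estimate, as in Proposition 4.2 of Benaïm (1999). Take $f$ from Step 2 and an integer $\nu>1/\alpha$. Let $M_j$ be the largest norm of a partial sum of $\gamma_t(f(\xi_t)-\mathbb Ef)$ over the block $\{t:j\le\tau_t<j+1\}$. On this block $\sum\gamma_t\le2$, so the inequalities of Doob, Marcinkiewicz–Zygmund, and Hölder give

$$\mathbb EM_j^{2\nu}\le C_f\Big(\sum_{\text{block}}\gamma_t^2\Big)^\nu\le2^{\nu-1}C_f\sum_{\text{block}}\gamma_t^{\nu+1}.$$

The right side is summable in $j$, so $M_j\to0$ almost surely. Write $t(\sigma)$ for the index with $\tau_t\le\sigma<\tau_{t+1}$. Outside one null set, for every such $f$,

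$$\int_v^{v+\tau}f(\xi_{t(\sigma)})\,d\sigma\longrightarrow\tau\,\mathbb Ef\qquad\text{as }v\to\infty, \tag{7}$$

uniformly for bounded $\tau$.

The policies now satisfy $\mathcal P_{t+1}=\mathcal P_t+\gamma_tG(\gamma_t,\mathcal P_t,\xi_t)$ up to a term of norm at most $\gamma_t-\gamma_{t+1}$, caused by the change in exploration. From period $t$ onwards these terms sum to at most $\gamma_t$. For any $v_n\to\infty$, the shifted paths $X_n(\tau)=\hat{\mathcal P}_{v_n+\tau}$ thus satisfy (6) up to a uniform $o(1)$, with integrand $G(\gamma_t,\mathcal P_t,\xi_t)$ at $t=t(v_n+\sigma)$. Step 3, with (7) in place of (5), shows that a subsequence converges locally uniformly to a trajectory of $\Phi$. Since $(v_n)$ was arbitrary, the claim follows. $\blacksquare$

## References

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, 2002, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 32(1), 48–77.

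Benaïm, M., 1999, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, pp. 1–68. Springer.

Benaïm, M., and J. W. Weibull, 2003, "Deterministic approximation of stochastic evolution in games," *Econometrica*, 71(3), 873–903.

Börgers, T., and R. Sarin, 1997, "Learning through reinforcement and replicator dynamics," *Journal of Economic Theory*, 77(1), 1–14.

Bucklew, J. A., T. G. Kurtz, and W. A. Sethares, 1993, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Transactions on Information Theory*, 39(3), 966–978.

Cartea, Á., P. Chang, M. Mroczka, and R. Oomen, 2022, "AI driven liquidity provision in OTC financial markets," version of May 2022.

Cartea, Á., P. Chang, and J. Penalva, 2022, "Algorithmic collusion in electronic markets: The impact of tick size," working paper, SSRN 4105954.

Cross, J. G., 1973, "A stochastic learning model of economic behavior," *Quarterly Journal of Economics*, 87(2), 239–266.

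Geman, S., 1979, "Some averaging and stability results for random differential equations," *SIAM Journal on Applied Mathematics*, 36(1), 86–105.

Héliou, A., J. Cohen, and P. Mertikopoulos, 2017, "Learning with bandit feedback in potential games," in *Advances in Neural Information Processing Systems*, 30.

Kushner, H. J., and D. S. Clark, 1978, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Roth, G., and W. H. Sandholm, 2013, "Stochastic approximations with constant step size and differential inclusions," *SIAM Journal on Control and Optimization*, 51(1), 525–555.

Tekin, C., and M. Liu, 2011, "Performance and convergence of multi-user online learning," arXiv:1107.4153.

Wald, A., 1949, "Note on the consistency of the maximum likelihood estimate," *Annals of Mathematical Statistics*, 20(4), 595–601.
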